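# Plug-and-Play Optimal Consensus: An Impossibility Theorem for Analytic Controllers and a Tight Accuracy–Recovery Trade-off for Regular Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-and-play optimal consensus controller should hold the optimum while the graph changes but stays connected, and should move to a new optimum when the network splits. We prove that these requirements conflict. No time-invariant real-analytic closed loop, of any dimension, can both recover from a split from every initial state and converge exactly, with bounded states, under switching link weights. This holds however slow the switching is.

We then quantify the conflict on a four-agent test. We consider identical $C^1$ protocols whose Jacobians are bounded by $\Lambda$ and whose states depend on the costs with a time-uniform Lipschitz constant. Recovery within time $T$ forces a relative error of at least a constant times $e^{-65\Lambda T}$. For a time-invariant protocol operating about an equilibrium, with $m\le\Lambda T$ states per agent, the error is at least $(c_0m/(\Lambda T))^m$.

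A cascade generator attains both bounds up to the constants in the exponent and the base. It handles smooth strongly convex costs on switching weight-balanced, strongly connected digraphs, given bounds on the curvatures and the Laplacians. With a dead-zone Nussbaum tracker, it brings high-order agents with arbitrary unknown control directions to the same asymptotic accuracy, plus the width of the dead zone.

## I. Introduction

In optimal consensus, each agent holds a private cost and all outputs must converge to the minimizer of the sum [2]. A successful method for high-order agents embeds an optimal signal generator in a tracking controller [3]. Tang [1] extended it to unknown control directions by means of Nussbaum gains. His generator needs no initialization, and his first example uses this to demonstrate plug-and-play operation: one agent is disconnected, both parts of the network find their own optima, and the global optimum returns with the links.

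The theorems of [1] concern a fixed graph. In a network that agents can leave, however, links also change without disconnecting anyone. The optimum is then unchanged, and the outputs should converge to it in spite of the changes.

Existing algorithms meet this further demand at a price. Proportional-integral and self-healing schemes [1], [4], [5] start from any state, but their equilibria depend on the graph. Schemes based on a conserved quantity [6]–[8] tolerate switching but must be initialized. Other designs use vanishing gains [9] or discontinuous coupling [10]. The tension is familiar for particular linear estimators [11]. The impossibility results known to us treat memoryless updates [12] or linear algorithms with one state [13] on a fixed graph. They leave open whether more states, nonlinear terms or adaptation could remove it.

This paper makes three contributions. First, we show that no analytic time-invariant design with bounded states removes the tension, even with identifiers and full knowledge of the network (Theorem 1). Second, for the regular protocols defined in Section III, we bound the switching error from below in terms of recovery time and memory (Theorem 2). With $m$ states per agent, a time-invariant protocol operating about an equilibrium cannot improve on the order $T^{-m}$. Third, we construct a generator that attains the bounds (Theorem 3 and Corollary 1) and apply it to the agents of [1] (Corollary 2). To our knowledge, the impossibility theorem and the lower bounds are new even for average consensus.

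Several tools are borrowed. Theorem 1 uses the Lie-derivative test for output invariance [17], and Lemma 1 is an estimate of Turán type [18]. Multi-stage filters were used for robust average tracking in [15], [16]. We place such a filter inside the gradient loop, and its one-state case is constant-step distributed gradient descent [14]. The tracker follows [19], [20].

Section II collects preliminaries and Section III formulates the problem. Section IV contains the main results, Section V gives examples, and Section VI concludes.

## II. Preliminaries

For a vector $p$ indexed by a set $S$ of agents, $\bar p$ is its mean, $\tilde p=p-\bar p\mathbf 1$, and $\|p\|$ is its root mean square. We write $|\cdot|_\infty$ for the maximum norm and the matrix norm it induces. Also $D=d/dt$, and $\mathcal L_Fh$ is the Lie derivative of $h$ along $F$.

A digraph is identified with its weight matrix $\mathcal A=[a_{ij}]$. Its Laplacian is given by $(Lp)_i=\sum_ja_{ij}(p_i-p_j)$. We call the digraph *intact* if it is strongly connected and weight-balanced, the latter meaning $\mathbf 1^\top L=0$. In that case $p^\top Lp\ge\lambda p^\top p$ for some $\lambda>0$ and all $p\perp\mathbf 1$.

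We use two classical facts [21]. First, a polynomial $P$ of degree at most $n$ satisfies

$$|P(s)|\le 6^n\max_{[0,\ell]}|P|\qquad(s\in\mathbb C,\ |s|\le\ell).\tag{1}$$

This is Bernstein's inequality, because the disc lies in the Bernstein ellipse of $[0,\ell]$ with parameter $3+\sqrt8<6$.

Second, if $(D-\mu_1)\cdots(D-\mu_p)g=0$, then Newton interpolation gives

$$g(s)=\sum_{j=0}^{p-1}E_j(s)g_j,\qquad g_j=[(D-\mu_1)\cdots(D-\mu_j)g](0).\tag{2}$$

Here $E_j(s)$ is the divided difference of $\mu\mapsto e^{\mu s}$ at $\mu_1,\dots,\mu_{j+1}$. If all $\operatorname{Re}\mu_j\le0$, the Hermite–Genocchi formula gives $|E_j(s)|\le s^j/j!$ for $s\ge0$.

**Lemma 1.** Let $(D-\mu_1)\cdots(D-\mu_p)g=0$ with all $|\mu_j|\le1$. Then, with $K=3\cdot10^5$,

$$\max_{0\le k<p}|g^{(k)}(0)|\le K^p\max_{[0,p]}|g|.$$

*Proof.* Denote the left side by $U$. In (2) we have $|g_j|\le2^jU$. The divided difference of $\mu^k$ at $j+1$ points is a sum of $\binom kj$ monomials in those points. Hence $|g^{(k)}(0)|\le3^kU$ for every $k$.

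Put $\vartheta=1/3600$ and $\ell=\vartheta p$, and let $P$ be the Taylor polynomial of $g$ of degree $2p-1$. On $[0,\ell]$,

$$|g-P|\le U\sum_{k\ge2p}(3e\ell/k)^k\le2U(5\vartheta)^{2p}.$$

By (1), Cauchy's estimate and $k!\le p^k$, we have $|P^{(k)}(0)|\le(36/\vartheta)^p\max_{[0,\ell]}|P|$ for $k<p$. Therefore

$$U\le(36/\vartheta)^p\max_{[0,p]}|g|+2U(900\vartheta)^p.$$

The last term is at most $U/2$, which proves the claim. ∎

## III. Problem Formulation

As in [1], the agents are

$$y_i^{(n_i)}=b_iu_i,\qquad i=1,\dots,N,\tag{3}$$

where the constants $b_i\ne0$ have unknown signs and magnitudes. The negative results below hold even if the $b_i$ are known. Agent $i$ has a cost $f_i:\mathbb R\to\mathbb R$.

**Assumption 1.** Each $f_i$ is $\underline l$-strongly convex and has an $\bar l$-Lipschitz gradient.

Put $\kappa=\bar l/\underline l$. Let $y_S^\star$ minimize $\sum_{i\in S}f_i$, and write $y^\star$ when $S$ contains all agents. A switching signal is a piecewise constant graph. It has dwell time $\tau>0$ if each value is held for time at least $\tau$.

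We first state the two requirements. Fix the costs and collect all agent and controller states in $x\in\mathbb R^q$. The closed loop is

$$\dot x=F(x,\mathcal A),\qquad y=h(x).\tag{4}$$

Let $\mathcal A_0$ be a *split graph*: some set $S$ has no links to the other agents, and $y_S^\star\ne y^\star$. Let $\mathcal G$ be a family of intact graphs.

- **(P) Plug-and-play.** For each fixed graph in $\mathcal G\cup\{\mathcal A_0\}$, all solutions exist on $[0,\infty)$. For the graph $\mathcal A_0$, all solutions satisfy $y_i\to y^\star_S$ for $i\in S$.
- **(E) Exactness under switching.** From some initial state, every signal in $\mathcal G$ with dwell time $\tau$ produces a bounded solution with $y_i\to y^\star$ for all $i$.

For quantitative statements, take $f_i(y)=(y-c_i)^2/2$. Let all agents run the same protocol

$$\dot x_i=\Phi\Big(t,\xi_i,\sum_ja_{ij}G(t,\xi_i,\xi_j)\Big),\qquad y_i=h(t,\xi_i),\tag{5}$$

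where $\xi_i=(x_i,c_i)$ and $x_i\in\mathbb R^m$ contains the agent and controller states. The coupling need not be diffusive. For example, an agent may measure its weighted degree.

A protocol meant for general networks must in particular handle four agents with

$$a_{12}=a_{21}=a_{34}=a_{43}=3-z,\qquad a_{13}=a_{31}=a_{24}=a_{42}=z,$$

$$c_1=c_2=\delta,\qquad c_3=c_4=-\delta,$$

and no other links. For $z\in[1,2]$ the graph is an intact cycle and $y^\star=0$. For $z=0$ it splits into two pairs with optima $\pm\delta$. A signal $z(t)$ is *admissible* if it takes values in $[1,2]$ and has dwell time $\tau$.

All four agents start from one common state. Every weighted degree equals $3$. So when $\delta=0$, the agents follow a common motion $\xi^\circ(t)=(x^\circ(t),0)$ that does not depend on $z$.

**Assumption 2 (regularity).** The motion $\xi^\circ$ exists on $[0,\infty)$. The maps $\Phi,G,h$ are continuous, and are $C^1$ in their arguments other than $t$. In a tube of fixed radius about this motion, their derivatives are bounded and have a modulus of continuity independent of $t$. There is $M\ge1$ such that $|\xi_i(t)-\xi^\circ(t)|_\infty\le M\delta$ for all $t$, all small $\delta>0$ and all admissible signals.

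Let $\Phi_1,\Phi_2$ and $G_1,G_2$ be the derivatives in the first and second arguments after $t$, evaluated along $\xi^\circ$. Define

$$A=\begin{bmatrix}\Phi_1+3\Phi_2(G_1+G_2)\\0\end{bmatrix},\qquad B=\begin{bmatrix}-2\Phi_2G_2\\0\end{bmatrix},\qquad C=\frac{\partial h}{\partial\xi}(t,\xi^\circ).$$

Choose $\Lambda>0$, and enlarge $M$ if necessary, so that $|A|_\infty,|B|_\infty\le\Lambda$ and $|C|_\infty\le M$ at all times.

We use two performance measures, each required to hold for all small $\delta>0$ and all admissible signals.

- The protocol has **accuracy** $\varepsilon$ if $\limsup_{t\to\infty}\max_i|y_i(t)|\le\varepsilon\delta$.
- It has **recovery time** $T$ if setting $z=0$ from any permitted switching time $t_0$ onward gives $\max_i|y_i(t)-c_i|\le\delta/2$ for all $t\ge t_0+T$.

Our problem is to decide whether (P) and (E) are compatible, and to find the smallest $\varepsilon$ for given $T$ and $m$.

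## IV. Main Results

We begin with the obstruction. It covers both varying weights and links that fail one at a time.

**Theorem 1.** Let $h$ be real analytic and let $\tau>0$ be arbitrary. Suppose that one of the following holds.

(a) $\mathcal G=\{\mathcal A_0+z\mathcal A_1:z\in[a,b]\}$ with $0<a<b$, and $F(x,\mathcal A_0+z\mathcal A_1)$ is real analytic in $(x,z)$ for $z$ in an open interval containing $[0,b]$.

(b) $\mathcal G=\{\mathcal A_0+\mathcal A_1,\ \mathcal A_0+\mathcal A_2,\ \mathcal A_0+\mathcal A_1+\mathcal A_2\}$, and $F$ is real analytic in $x$ and affine in $\mathcal A$.

Then (4) cannot satisfy both (P) and (E).

*Proof.* Assume both, and fix $i\in S$. We construct a state from which agent $i$ never reacts to the split.

A *word* $\pi$ is a nonempty finite sequence of graphs in $\mathcal G$, each held for a time at least $\tau$. Let $\Psi_\pi(x)$ be the state reached from $x$ under $\pi$. By (P), this is defined and continuous for all $x$. Hence

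$$\varphi(x)=\sup_\pi\ \min\{1,\ |h_i(\Psi_\pi(x))-y^\star|\}$$

is lower semicontinuous.

Start from the state $x_0$ in (E). Given $x_k$, choose a word $\pi_k$ such that $x_{k+1}=\Psi_{\pi_k}(x_k)$ satisfies $|h_i(x_{k+1})-y^\star|\ge\varphi(x_k)/2$. The concatenation of these words has dwell time $\tau$. By (E), the sequence $x_k$ is bounded and $\varphi(x_k)\to0$. Any limit point $\bar x$ therefore has $\varphi(\bar x)=0$.

Take any graphs $\mathcal A^1,\dots,\mathcal A^k\in\mathcal G$, and put $F_j=F(\cdot,\mathcal A^j)$. Starting at $\bar x$, follow $F_1,\dots,F_k$ for times $s_1,\dots,s_k$. The final value of $y_i$ is analytic in these times on a neighborhood of $[0,\infty)^k$. It equals $y^\star$ on $[\tau,\infty)^k$, and hence on $[0,\infty)^k$. Evaluating and differentiating at the origin gives

$$h_i(\bar x)=y^\star,\qquad\mathcal L_{F_1}\cdots\mathcal L_{F_k}h_i(\bar x)=0\quad(k\ge1).\tag{6}$$

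Put $F_0=F(\cdot,\mathcal A_0)$. In case (a), the function $z\mapsto\mathcal L^k_{F(\cdot,\mathcal A_0+z\mathcal A_1)}h_i(\bar x)$ is analytic and vanishes on $[a,b]$. It thus vanishes at $z=0$. In case (b),

$$F_0=F(\cdot,\mathcal A_0+\mathcal A_1)+F(\cdot,\mathcal A_0+\mathcal A_2)-F(\cdot,\mathcal A_0+\mathcal A_1+\mathcal A_2),$$

so $\mathcal L_{F_0}^kh_i(\bar x)$ is a linear combination of the derivatives in (6).

In both cases $\mathcal L^k_{F_0}h_i(\bar x)=0$ for all $k\ge1$. The output along the solution of $\dot x=F_0(x)$ from $\bar x$ is analytic in time, so $y_i\equiv y^\star\ne y^\star_S$. This contradicts (P). ∎

**Remark 1.** The proof uses no sparsity or symmetry of the controller. It is unchanged on an analytic manifold, with "bounded" read as "relatively compact", so it also covers analytic periodic gains.

Careful initialization does not avoid the difficulty. Suppose that (E) holds and that solutions exist for all time, as in the first part of (P). The reachable states $x_k$ accumulate at $\bar x$. By continuous dependence, the time needed to react to a split at $x_k$ is unbounded in $k$.

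We next measure the error that bounded recovery time imposes. Analyticity is no longer assumed. It is replaced by the fact that the linearized transition matrix is automatically an entire function of the weight $z$.

**Theorem 2.** Let (5) satisfy Assumption 2 and have accuracy $\varepsilon$ and recovery time $T$. The following hold for every dwell time $\tau>0$.

(a) For every $m$,

$$\varepsilon\ge10^{-3}M^{-6}e^{-65\Lambda T}.$$

(b) If (5) is time-invariant, $\xi^\circ$ is constant and $m\le\Lambda T$, then

$$\varepsilon\ge\Big(\frac{c_0\,m}{\Lambda T}\Big)^m,$$

where $c_0>0$ is an absolute constant.

*Proof.* Fix a window length $\ell\ge\max\{\tau,\ T,\ (m+1)/(3\Lambda)\}$ and a small $\delta>0$.

*Step 1: a state that is quiet for every weight.* At each time $k\ell$, choose the constant $z\in[1,2]$ for the next window as follows. The largest value of $\max_i|y_i|$ in that window should be within $\delta^2/2$ of its supremum over $z$. The resulting signal is admissible. By the definition of accuracy, there is a time $t_0=k\ell$ from which *every* constant $z\in[1,2]$ gives

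$$\max_i|y_i(t)|\le(\varepsilon+\delta)\delta\qquad(t_0\le t\le t_0+\ell).\tag{7}$$

*Step 2: linearization.* Symmetry and uniqueness of solutions give $\xi_1=\xi_2$ and $\xi_3=\xi_4$. The sum received by agent 1 is

$$(3-z)G(t,\xi_1,\xi_1)+zG(t,\xi_1,\xi_3),$$

and agent 3 receives the same expression with the indices exchanged. Linearize about $\xi^\circ$ and subtract. The normalized difference $(\xi_1-\xi_3)/(2\delta)$ has the linearized dynamics

$$\dot d=(A(t)+zB(t))d.\tag{8}$$

Let $d_\delta$ be the value of this normalized difference at $t_0$, so that $|d_\delta|_\infty\le M$. Let $g_\delta(s,z)$ be the value of $Cd$ at time $t_0+s$, for the solution of (8) with $d(t_0)=d_\delta$.

At $t_0$ all states are within $M\delta$ of $\xi^\circ$. Assumption 2 and Gronwall's inequality give

$$\frac{y_1(t_0+s)-y_3(t_0+s)}{2\delta}=g_\delta(s,z)+o(1)\qquad(\delta\to0).$$

The error is uniform in $t_0$, in $z\in[0,2]$, and for $s$ in bounded intervals. By (7) and the recovery property,

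$$|g_\delta(s,z)|\le\varepsilon+o(1)\qquad(0\le s\le\ell,\ 1\le z\le2),\tag{9}$$

$$|g_\delta(s,0)-1|\le\tfrac12+o(1)\qquad\text{for each fixed }s\ge T.\tag{10}$$

*Step 3: proof of (a).* Iterated variation of constants in (8) gives

$$g_\delta(T,z)=\sum_{k\ge0}e_kz^k,\qquad|e_k|\le M^2e^{\Lambda T}\frac{(\Lambda T)^k}{k!}.$$

Put $R=M^2e^{25\Lambda T}$, and let $P$ be the truncation of this series at degree $n$. For $|z|\le2$, the truncation error is at most

$$M^2e^{\Lambda T}\,12^{-n}\sum_k\frac{(24\Lambda T)^k}{k!}=12^{-n}R.$$

After a shift, (1) gives $|P(0)|\le6^n\max_{[1,2]}|P|$. Since $P(0)=g_\delta(T,0)$, letting $\delta\to0$ in (9) and (10) yields

$$\tfrac12\le6^n\varepsilon+2^{-n}R.$$

Choose $n=\lceil\log_2(4R)\rceil$. Then $\varepsilon\ge6^{-n}/4\ge R^{-\log_26}/864$, which implies (a).

*Step 4: proof of (b).* Now $A,B,C$ are constant. Pass to a sequence $\delta\to0$ along which $d_\delta\to d_0$. The function

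$$g(s,z)=Ce^{(A+zB)s}d_0$$

satisfies (9) and (10) without the $o(1)$ terms.

For $z\in[1,2]$, the matrix $A+zB$ has size $m+1$ and norm at most $3\Lambda$. Apply Lemma 1 to $s\mapsto g(s/(3\Lambda),z)$. This gives

$$|C(A+zB)^kd_0|\le K^{m+1}(3\Lambda)^k\varepsilon\qquad(0\le k\le m).$$

The expression inside the modulus is a polynomial in $z$ of degree at most $k$. Extrapolating to $z=0$ by (1), we obtain

$$|\partial_s^kg(0,0)|\le K^{m+1}(18\Lambda)^k\varepsilon\qquad(0\le k\le m).$$

Consider the minimal polynomial in $D$ that annihilates $g(\cdot,0)$. Its degree is at most $m+1$. Its roots are eigenvalues of $A$, so they have modulus at most $\Lambda$. They also have nonpositive real parts, because (10) bounds $g(\cdot,0)$ on $[T,\infty)$.

In (2) we therefore have $|g_j|\le K^{m+1}(19\Lambda)^j\varepsilon$ and $|E_j(T)|\le T^j/j!$. It follows that

$$\frac12\le|g(T,0)|\le K^{m+1}\varepsilon\sum_{j=0}^m\frac{(19\Lambda T)^j}{j!}\le K^{m+1}\varepsilon\Big(\frac{19e\Lambda T}{m}\Big)^m.$$

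The last step uses $\sum_{j\le m}x^j/j!\le(ex/m)^m$ for $x\ge m$. This proves (b) with $c_0=1/(38eK^2)$. ∎

We now attain these bounds, for general costs and graphs. Fix an integer $m\ge1$ and constants $\lambda>0$ and $\chi\ge1$. For $0<\rho\le1/(3\chi)$, put

$$\omega=\frac{\rho\lambda}2,\qquad\eta=\frac{\omega}{16\kappa m\bar l},\qquad\nu=\frac{\eta\underline l}{2}=\frac{\rho\lambda}{64\kappa^2m}.$$

The generator of agent $i$ is

$$\begin{aligned}q_i^0&=\nabla f_i(r_i),\\ \dot q_i^k&=\omega(q_i^{k-1}-q_i^k)-(Lq^k)_i,\qquad1\le k\le m-1,\\ \dot w_i&=-\eta q_i^{m-1}-(Lw)_i,\\ \dot r_i&=-\eta q_i^{m-1}-(Lr)_i-(Lw)_i.\end{aligned}\tag{11}$$

Each filter stage passes the mean of the gradients and attenuates their disagreement. The state $w_i$ supplies integral action. Deleting $w$ gives the *reduced generator*, with $m$ states per agent.

**Theorem 3.** Let Assumption 1 hold. Suppose that from time $t_0$ on, a set $S$ has no links to the other agents. Suppose that its piecewise constant Laplacian satisfies

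$$\mathbf 1^\top L(t)=0,\qquad p^\top L(t)p\ge\lambda p^\top p\ \ (p\perp\mathbf 1),\qquad\|L(t)\|_2\le\chi\lambda.$$

With all vectors restricted to $S$, put

$$H=\|(\nabla f_i(y_S^\star))_{i\in S}\|,\qquad Z=\max\Big\{\|r-y^\star_S\mathbf 1\|,\ \|\tilde w\|,\ \max_{1\le k<m}\|q^k\|/\bar l\Big\}\Big|_{t=t_0}.$$

Then, from every state at $t_0$, the solution of (11) on $S$ is bounded and

$$\|r(t)-y^\star_S\mathbf 1\|\le\max\Big\{24\kappa\chi Ze^{-\nu(t-t_0)},\ \frac{3\chi H}{m\bar l}\,\rho^m\Big\}.\tag{12}$$

The same conclusions hold for the reduced generator. If $L$ is constant, the full generator also satisfies $r_i\to y^\star_S$ exponentially.

*Proof.* Since $\mathbf 1^\top L=0$, the means obey

$$\dot{\bar q}^k=\omega(\bar q^{k-1}-\bar q^k),\qquad\dot{\bar r}=\dot{\bar w}=-\eta\bar q^{m-1}.$$

The filter lag is removed by the variable

$$\sigma=\bar r-y_S^\star-\frac\eta\omega\sum_{k=1}^{m-1}\bar q^k,\qquad\text{for which}\qquad\dot\sigma=-\eta\bar q^0.$$

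For $0\le k<m$, set $\alpha_k=2\bar l(1+k/m)$ and $\gamma_k=m\bar l\rho^{k-m}/\chi$. Note that $\alpha_k\le4\bar l$ and $\gamma_k\ge3\bar l$. Define

$$W=\max\Big\{|\sigma|,\ 4\kappa\|\tilde r\|,\ 16\kappa\chi\|\tilde w\|,\ \max_{1\le k<m}\frac{|\bar q^k|}{\alpha_k},\ \max_{1\le k<m}\frac{\|\tilde q^k\|}{\gamma_k}\Big\}.$$

The choice of $\eta$ gives $|\bar r-y_S^\star-\sigma|\le W/(4\kappa)$. Consequently,

$$\|r-(y_S^\star+\sigma)\mathbf 1\|\le\frac W{2\kappa},\qquad\|r-y_S^\star\mathbf 1\|\le\frac32W.\tag{13}$$

The gradients at $y_S^\star$ have mean zero. Hence

$$|\bar q^0|\le\tfrac32\bar lW\le\alpha_0W,\qquad\|\tilde q^0\|\le H+\tfrac32\bar lW.$$

In particular, $\|\tilde q^0\|\le\gamma_0W$ whenever $W\ge W_\infty:=2H/\gamma_0$.

Suppose $W>W_\infty$. We bound the derivative of each term of $W$ at a time when that term attains the maximum.

- For $|\sigma|$, strong convexity and (13) give the bound $-\eta\underline lW+\eta\bar lW/(2\kappa)=-\nu W$.
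- For $|\bar q^k|/\alpha_k$, the bound is $-\omega(1-\alpha_{k-1}/\alpha_k)W\le-\omega W/(2m)$.
- For $\|\tilde q^k\|/\gamma_k$, the bound is $-\lambda W+\omega W/\rho=-\lambda W/2$.
- For $16\kappa\chi\|\tilde w\|$, use $\eta\gamma_{m-1}=\lambda/(32\kappa\chi)$. The bound is $-\lambda W+\lambda W/2$.
- For $4\kappa\|\tilde r\|$, use also $\|Lw\|\le\chi\lambda\|\tilde w\|$. The bound is $-\lambda W+\lambda W/(8\chi)+\lambda W/4\le-\lambda W/2$.

Each bound is at most $-\nu W$. The upper right Dini derivative of $W$ is therefore at most $-\nu W$ whenever $W>W_\infty$. Thus

$$W(t)\le\max\{W(t_0)e^{-\nu(t-t_0)},\ W_\infty\}.$$

Since $W(t_0)\le16\kappa\chi Z$, (13) gives (12). All states are bounded, because $W$ is bounded and $\bar w-\bar r$ is constant. For the reduced generator, omit the terms containing $w$.

Finally, let $L$ be constant. Put

$$q_\star^0=(\nabla f_i(y_S^\star))_{i\in S},\qquad q_\star^k=\omega(\omega I+L)^{-1}q_\star^{k-1}.$$

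These vectors have mean zero, and $L$ is invertible on $\mathbf 1^\perp$. So $Lw_\star=-\eta q_\star^{m-1}$ has a solution. The variables $r$, $q^k-q_\star^k$ and $w-w_\star$ satisfy (11) with local gradients $\nabla f_i-\nabla f_i(y_S^\star)$. For these gradients $H=0$, so (12) gives exponential convergence. ∎

**Corollary 1.** Among protocols satisfying Assumption 2 with $\Lambda=2$ and $M=3$, the optimal trade-off is as follows.

(a) Let $T\ge2016\,m$. For time-invariant protocols with $m$ states, constant $\xi^\circ$ and recovery time $T$, the infimal accuracy $\varepsilon^\star$ satisfies

$$\Big(\frac{c_0m}{2T}\Big)^m\le\varepsilon^\star\le18\Big(\frac{224\,m}{T}\Big)^m.$$

(b) If any number of states and any time dependence are allowed, the infimal accuracy is $e^{-\Theta(T)}$ as $T\to\infty$.

*Proof.* The lower bounds are Theorem 2. For the upper bounds, use the reduced generator with $y_i=r_i$ and zero initial state.

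In the test, $\underline l=\bar l=1$ and $H=\delta$. The nonzero Laplacian eigenvalues are $2z$, $2(3-z)$ and $6$, so we take $\lambda=2$ and $\chi=3$. Choose $\rho=224m/T\le1/9$. Then $\nu=7/T$, and the matrices $A$ and $B$ have norm at most $2$.

Since $Z=0$, (12) gives $\max_i|r_i|\le18\rho^m\delta\le2\delta$ at all times. This is the stated accuracy. It also gives $|q_i^0|\le3\delta$. At an agent where $q_i^k$ is largest, $-(Lq^k)_i\le0$, and the reverse holds where it is smallest. By induction on $k$, all $|q_i^k|\le3\delta$. Hence $M=3$ is valid.

After a split, each pair has $H=0$ and $Z\le3\delta$. By (12), for $t\ge t_0+T$,

$$|r_i(t)-c_i|\le216\sqrt2\,e^{-7}\delta<\delta/2.$$

This proves (a). For (b), take $m=\lfloor T/2016\rfloor$, which gives accuracy at most $18\cdot9^{-m}$. ∎

It remains to drive the agents (3). Under persistent switching, $\dot r_i$ need not be square integrable, as the tracking proof in [1] requires. We therefore use a dead zone of width $\varrho>0$. Let $\mathcal N$ be a smooth Nussbaum function, meaning that $\theta^{-1}\int_0^\theta\mathcal N$ has upper limit $+\infty$ and lower limit $-\infty$ as $\theta\to\infty$. Set

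$$\begin{aligned}\hat y_i&=(1+D)^{n_i-1}y_i,&\zeta_i&=\hat y_i-r_i,\\u_i&=\mathcal N(\theta_i)\zeta_i,&\dot\theta_i&=|\zeta_i|\max\{|\zeta_i|-\varrho,0\}.\end{aligned}\tag{14}$$

As in the first controller of [1], agent $i$ measures $y_i,\dots,y_i^{(n_i-1)}$ and evaluates its gradient at $r_i$.

**Corollary 2.** Under the hypotheses of Theorem 3, apply (11) and (14) to the agents (3) in $S$. For any orders $n_i$, any nonzero gains $b_i$ and any state at $t_0$, all signals are bounded and

$$\limsup_{t\to\infty}|y_i(t)-y_S^\star|\le\varrho+\frac{3\chi\sqrt{|S|}\,H}{m\bar l}\,\rho^m\qquad(i\in S).$$

*Proof.* Drop the index $i$. By Theorem 3, $r$ and $\dot r$ are bounded. Put $d=\operatorname{sgn}(\zeta)\max\{|\zeta|-\varrho,0\}$. Then $\dot\theta=d\zeta\ge\max\{d^2,\varrho|d|\}$, and $\hat y-d$ is bounded.

The derivative of $\hat y$ is $bu$ plus a linear combination of $\dot y,\dots,y^{(n-1)}$. These derivatives are outputs of a stable proper filter driven by $\hat y$. Therefore

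$$\dot\zeta=b\mathcal N(\theta)\zeta+\phi_1+\phi_2,$$

where $\phi_1$ is bounded and $\phi_2$ is the zero-state response of a stable proper filter to $d$. That filter has finite $L^2$ gain. Multiplying by $d$ and integrating gives, for some constant $C_1$,

$$\tfrac12d(t)^2\le\tfrac12d(t_0)^2+b\int_{\theta(t_0)}^{\theta(t)}\mathcal N(s)\,ds+C_1\big(\theta(t)-\theta(t_0)\big).$$

If $\theta$ were unbounded on the maximal interval of existence, the right side would become negative. Thus $\theta$ and $d$ are bounded, and so are all other states. The solution is global.

Moreover, $d$ is square integrable and uniformly continuous, so $d\to0$. For $n\ge2$, the filter from $\hat y$ to $y$ has a nonnegative impulse response with integral one. For $n=1$ it is the identity. Hence

$$\limsup|y-y_S^\star|\le\varrho+\limsup|r-y_S^\star|,$$

and (12) completes the proof. ∎

**Remark 2.** Corollary 1 identifies the exponent $m$ exactly, but its constants are far from sharp. Corollary 2 bounds the asymptotic error only, and we claim no recovery time for the Nussbaum loop.

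## V. Examples

The following examples are analytical.

*Example 1.* In the eight-agent network of [1, Example 1], agent 8 has two-way links to agents 1 and 7. The other seven agents form three directed triangles, which together make an intact graph. Let $\mathcal A_0$ omit both links of agent 8, and let $\mathcal A_1,\mathcal A_2$ be those links. All three graphs in Theorem 1(b) are intact. The global optimum is $0.75$, while that of agent 8 is $5$.

Consider any time-invariant analytic closed loop that is affine in the weights and satisfies (P). By Theorem 1, for every initial state and every dwell time, there is a signal in which these two links fail only one at a time and yet the solution is unbounded or misses the optimum. With quadratic costs and the Nussbaum functions used there, the controllers of [1] are analytic and affine in the weights. Their fixed-graph guarantees are unaffected. However, (E) cannot be added to (P) by any redesign within this class.

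*Example 2.* Analyticity in Theorem 1 cannot simply be replaced by infinite differentiability. Take two agents with $f_i=(y-c_i)^2/2$ and $c_1\ne c_2$, joined by a link of weight $z$. Let $\psi$ be smooth, with $\psi(0)=0$ and $\psi=1$ on $[1/2,\infty)$. For $\{i,j\}=\{1,2\}$, set

$$\dot s_i=-s_i+z,\qquad\dot p_i=z(c_j-p_i),\qquad y_i=c_i+\tfrac12\psi(s_i)(p_i-c_i).$$

If $z(t)\in[1,2]$, then $\psi(s_i)=1$ eventually and $p_i\to c_j$. So $y_i\to(c_1+c_2)/2$ with bounded states. If $z=0$, then $s_i\to0$ and $y_i\to c_i$. Thus (P) and (E) both hold.

This controller works by detecting a change of degree. The test in Theorem 2 keeps every degree constant, and this is why that theorem applies to protocols that are merely $C^1$.

## VI. Conclusion

For analytic time-invariant controllers with bounded states, plug-and-play recovery excludes exact optimal consensus under switching. For regular identical protocols, the best switching error is exponentially small in the recovery time $T$. It is of order $T^{-m}$ for time-invariant protocols with $m$ states operating about an equilibrium. The cascade generator attains both rates and can be embedded in controllers for agents with unknown control directions. Further questions include the sharp dependence on graph connectivity and the corresponding design when high-order agents measure only real-time gradients.
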